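# Competitive Output-Feedback Safe Control of Linear Gaussian Systems with Chance Constraints on Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits a problem of Zhao, Cai and Yin: stay close to a nominal controller while keeping a partially observed linear Gaussian system safe with probability $1-\epsilon$. Their barrier theorem bounds the exit probability but not the intervention. We bound both, for nominal controllers that are affine in the Kalman estimate. For a convex constraint on outputs of relative degree one, and under strict feasibility, a filter with one tuned scalar meets the joint chance constraint. Its expected squared intervention is at most $\rho$ times that of any output-feedback controller satisfying the conditional value-at-risk form of the same constraint. Here $\rho$ is any number above an explicit constant $\rho^*$, which does not depend on the noise or on the shape of the constraint set. For bounded constraint sets and small noise, no causal controller can guarantee a factor below $(1-2\epsilon)\rho^*$ against competitors that know the nominal sequence in advance. For arbitrary input matrices, we obtain a Gaussian tail bound under the hypotheses of the original theorem. If the barrier is also concave with a bounded safe set, we bound the intervention against all input sequences that are safe with a margin.

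## I. Introduction

A safety filter should prevent constraint violations, and it should change the nominal input as little as possible. Control barrier functions (CBFs) [2] address both aims through a small optimization problem at each time step. For discrete-time stochastic systems, exit probabilities have been bounded using supermartingales [3], Freedman's inequality [4], exponential moments [5], [6], and per-step chance constraints [7].

When only noisy outputs are available, the barrier must act on an estimate [8]. Zhao, Cai and Yin [1] impose a Jensen-based condition on the Kalman predictor and obtain a finite-horizon safety bound. Lin and Egerstedt [9] give a sub-Gaussian bound under state estimation. Neither theorem compares the total intervention with the smallest possible one, although this is the objective of the problem posed in [1].

The gap can be large, since stepwise filters can make a stable loop diverge while it remains safe [10]. Krstic [11] constructs filters that are inverse optimal. Autenrieb et al. [12] learn an intervention cost-to-go and give a sufficient condition for improving on the stepwise filter.

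In this paper, we add a bound on the total intervention to the safety guarantee. The closest results come from competitive control. For unconstrained quadratic costs, Goel and Hassibi [13] synthesize competitive controllers, and Sabag, Lale and Hassibi [14] express the optimal ratio as one plus the largest eigenvalue of a product of two matrices. Our constant has the same form. Shi et al. [15] treat strongly convex costs with memory. These works do not cover a joint chance constraint, which is nonconvex, couples all times, and concerns an unobserved state. We also borrow primal-dual accounting from online algorithms [16], the compensator structure from anti-windup design [17], and interpolation toward a safe motion from reference governors [18].

For nominal controllers affine in the estimate, our contributions are the following.

- First, for convex constraints of relative degree one and under strict feasibility, we meet the joint chance constraint without a union bound. The expected intervention is within any factor $\rho>\rho^*$ of the optimum under the conditional value-at-risk (CVaR) constraint at the same level. Competitors that satisfy only a chance constraint are also covered, after a logarithmic tightening of their risk and outside an event of small probability (Theorem 1).
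- Second, for bounded constraint sets and small noise, we show that $\rho^*$ is optimal up to the factor $1-2\epsilon$ (Theorem 2).
- Finally, for arbitrary input matrices, we prove a Gaussian tail bound for the controller of [1] (Proposition 3). For concave barriers with bounded safe sets, a modified controller combines such a bound with a cost guarantee against inputs that are safe with a margin (Theorem 3).

Section II states the problem and recalls the result of [1]. Section III contains the results and their proofs. Section IV works out two examples, and Section V concludes.

## II. Preliminaries

### A. System Model

For $0\le k<T$, consider
$$x_{k+1}=A_kx_k+B_ku_k+w_k,\qquad y_k=C_kx_k+v_k, \tag{1}$$
with safe set $\mathcal C=\{x\in\mathbb R^n:h(x)\ge0\}$. We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, and $\|z\|_X^2=z^\top Xz$.

**Assumption 1.** The vectors $x_0\sim\mathcal N(\hat x_0,P_0)$, $w_k\sim\mathcal N(0,Q_k)$ and $v_k\sim\mathcal N(0,R_k)$ are independent, with positive definite covariances.

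With the Kalman gain $K_k$, the predictor is
$$\hat x_{k+1}=A_k\hat x_k+B_ku_k+K_k\iota_k,\qquad \iota_k=y_k-C_k\hat x_k .$$
The error $e_k=x_k-\hat x_k$ satisfies $\iota_k=C_ke_k+v_k$ and $e_{k+1}=A_ke_k+w_k-K_k\iota_k$. Hence errors and innovations are the same for all inputs, and they are jointly Gaussian and nondegenerate.

Let $\omega$ be a random seed independent of $(x_0,w,v)$, and set $\mathcal F_k=\sigma(\omega,\iota_{0:k})$. Both $\iota_k$ and $e_k\sim\mathcal N(0,P_k)$ are independent of $\mathcal F_{k-1}$ [19]. We put $\Sigma_k=\operatorname{cov}(K_k\iota_k)$.

The nominal input is
$$\hat u_k=F_k\hat x_k+r_k,$$
where $F_k$ is known and $r$ is a fixed square-integrable $\mathcal F_k$-adapted process. This includes the nominal sequences of [1] and the linear feedbacks in its simulations. The correction is $d_k=u_k-\hat u_k$, and the intervention is $J(u)=\sum_{k<T}|d_k|^2$.

Let $\bar x$ be the predictor trajectory for $d=0$. Then $\delta_k=\hat x_k-\bar x_k$ obeys the noise-free equation
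$$\delta_{k+1}=\bar A_k\delta_k+B_kd_k,\qquad \delta_0=0,\qquad \bar A_k=A_k+B_kF_k. \tag{2}$$

**Definition 1.** A controller is *causal* if $u_k=\pi_k(y_{0:k},\hat u_{0:k})$. It is *admissible* if it is $\mathcal F_k$-adapted and $\mathbb EJ(u)<\infty$. Its *exit probability* is $P_e(u)=\mathbb P[x_k\notin\mathcal C\text{ for some }0\le k\le T]$.

Every output-feedback controller of finite expected cost is admissible. If $r$ is a function of $\omega$, an admissible controller may also use all of $r$ in advance. Primes will mark the signals of a competing input $u'$ under the same noise.

**Problem 1 (Output-Feedback Safe Control [1]).** Find a causal controller that makes $\mathbb EJ(u)$ as small as possible subject to $P_e(u)\le\epsilon$.

### B. The Expectation-based Guarantee

Theorem 1 of [1] assumes, for some $\lambda,M>0$,
$$h\in C^2,\qquad \|\nabla^2h\|\le\lambda,\qquad h\le M, \tag{3}$$
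and enforces, with $\alpha\in(0,1)$,
$$h(A_k\hat x_k+B_ku_k)\ge\alpha h(\hat x_k)+c. \tag{4}$$
In the notation of [1], $c=c_J'+(1-\alpha)h_\gamma$, where the margin $h_\gamma$ covers the estimation error with probability $1-\sigma$. When $\delta'=c_J'-\frac\lambda2\max_k\operatorname{tr}\Sigma_k$ is nonnegative, the conclusion is
$$P_e\le\sigma+1-\frac{h(\hat x_0)-h_\gamma}{M-h_\gamma}\Big(\alpha+\frac{\delta'}{M-h_\gamma}\Big)^T, \tag{5}$$
and there is a similar bound otherwise. Since future estimates are unknown, we read the program of [1] as solved one step at a time, with $u_k$ chosen before $y_k$ is used.

## III. Main Results

We first construct a compensator that satisfies a deterministic comparison inequality. We then use it to enforce the joint chance constraint and prove a matching lower bound. The last subsection drops the following assumption, which is in force until then.

**Assumption 2.** $\mathcal C=\{x:Hx\in\mathcal S\}$, where $\mathcal S\subsetneq\mathbb R^p$ is closed and convex with nonempty interior, and every $HB_k$ has full row rank.

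No smoothness or boundedness of $h$ is required. We write $s_k=H\hat x_{k+1}$, so that $Hx_{k+1}=s_k+He_{k+1}$.

### A. A Dynamic Safety Filter

Let $\Gamma_0$ be the empty matrix and $\Gamma_{k+1}=[\bar A_k\Gamma_k\ \ B_k]$. Then $W_k=\Gamma_k\Gamma_k^\top$ is the reachability Gramian of (2). Define $X_T=0$ and $X_k\succeq0$ by
$$\|z\|_{X_k}^2=\min_d\big\{|d|^2+\|\bar A_kz+B_kd\|_{X_{k+1}}^2:\ H(\bar A_kz+B_kd)=0\big\}. \tag{6}$$
This is the least energy that cancels the effect of $z$ on all later outputs. Set
$$\rho^*=1+\max_{0\le k<T}\lambda_{\max}(W_kX_k). \tag{7}$$

Fix $\rho>\rho^*$ and put $Y_k=X_k\big((\rho-1)I-W_kX_k\big)^{-1}$. Since $\Gamma_k^\top X_k\Gamma_k\prec(\rho-1)I$, completing the square gives
$$\|\zeta\|_{Y_k}^2=\max_g\Big\{\frac{\|\zeta+\Gamma_kg\|^2_{X_k}}{\rho-1}-|g|^2\Big\}. \tag{8}$$
In particular, $Y_k\succeq0$.

The compensator starts from $\zeta_0=0$ and is driven by a signal $\theta_k\in\mathbb R^p$:
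$$\begin{aligned}d_k&=(\rho^{-1}I+B_k^\top Y_{k+1}B_k)^{-1}B_k^\top\big[(I+Y_{k+1}W_{k+1})H^\top\theta_k-Y_{k+1}\bar A_k\zeta_k\big],\\ \zeta_{k+1}&=\bar A_k\zeta_k+B_kd_k-W_{k+1}H^\top\theta_k .\end{aligned}\tag{9}$$
Thus $s_k=s_k^\circ+\Lambda_k\theta_k$. The value $s_k^\circ$ for $\theta_k=0$ is known at time $k$, and the matrix $\Lambda_k$ is deterministic.

**Lemma 1.** With $q_k=H^\top\theta_k$ and $\eta_k=\bar A_k\zeta_k+B_kd_k$,
$$\rho^{-1}|d_k|^2-2q_k^\top\eta_k+\|q_k\|^2_{W_{k+1}}+\|\zeta_{k+1}\|_{Y_{k+1}}^2\le\|\zeta_k\|_{Y_k}^2. \tag{10}$$
Moreover, $\theta^\top\Lambda_k\theta>0$ for $\theta\ne0$.

*Proof.* The input in (9) minimizes the left side of (10) as a function of $d=d_k$. Apply (8) at time $k+1$, and write the maximizing variable as $(g,f)+\Gamma_{k+1}^\top q_k$. The left side becomes
$$\max_{g,f}\Big\{\frac{|d|^2}{\rho}+\frac{\|z\|^2_{X_{k+1}}}{\rho-1}-2\theta_k^\top Hz-|g|^2-|f|^2\Big\},\qquad z=\bar A_k(\zeta_k+\Gamma_kg)+B_k(d+f).$$
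This quadratic is strictly convex in $d$ and strictly concave in $(g,f)$. So the minimum over $d$ and the maximum can be exchanged.

Given $(g,f)$, let $\bar d$ attain (6) at $\zeta_k+\Gamma_kg$, and take $d=\bar d-f$. Then $Hz=0$. By Cauchy–Schwarz, $|\bar d-f|^2/\rho\le|\bar d|^2/(\rho-1)+|f|^2$. The expression in braces is therefore at most
$$\frac{\|\zeta_k+\Gamma_kg\|^2_{X_k}}{\rho-1}-|g|^2\le\|\zeta_k\|^2_{Y_k},$$
which proves (10). For $\zeta_k=0$, (10) gives $2\theta_k^\top\Lambda_k\theta_k\ge|B_k^\top H^\top\theta_k|^2$, and the last claim follows. ∎

**Proposition 1.** For every signal $\theta$, every input sequence $u'$, and every $\kappa\le T$,
$$\sum_{k<\kappa}\big(\rho^{-1}|d_k|^2-|d'_k|^2\big)\le2\sum_{k<\kappa}\theta_k^\top(s_k-s_k'). \tag{11}$$

*Proof.* Let $o_0$ be the empty vector and $o_{k+1}=(o_k,-d_k')+\Gamma_{k+1}^\top q_k$. By (2), (9) and induction, $\Gamma_ko_k=\delta_k-\delta_k'-\zeta_k$. Hence $\Gamma_{k+1}(o_k,-d_k')=\delta_{k+1}-\delta'_{k+1}-\eta_k$, and
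$$|o_{k+1}|^2=|o_k|^2+|d'_k|^2+2\theta_k^\top(s_k-s_k')-2q_k^\top\eta_k+\|q_k\|^2_{W_{k+1}}.$$
Put $\Phi_k=|o_k|^2+\|\zeta_k\|^2_{Y_k}$. Using (10), we obtain
$$\Phi_{k+1}-\Phi_k\le|d'_k|^2-\rho^{-1}|d_k|^2+2\theta_k^\top(s_k-s_k').$$
Sum over $k<\kappa$, and use $\Phi_0=0\le\Phi_\kappa$. ∎

This already handles per-step chance constraints, with no knowledge of the law of $r$.

**Corollary 1.** Suppose the sets $\mathcal K_k=\{s:\mathbb P[s+He_{k+1}\notin\mathcal S]\le\epsilon_k\}$ are nonempty. At each step there is a unique $\theta_k$ with
$$s_k\in\mathcal K_k,\qquad\theta_k^\top(s-s_k)\ge0\quad\text{for all }s\in\mathcal K_k. \tag{12}$$
The resulting causal controller has $P_e\le\mathbb P[x_0\notin\mathcal C]+\sum_k\epsilon_k$. On every sample path, $J(u)\le\rho J(u')$ for all input sequences with $s_k'\in\mathcal K_k$ for all $k$.

*Proof.* The sets $\mathcal K_k$ are closed. They are convex because $s\mapsto\mathbb P[s+He_{k+1}\in\mathcal S]$ is log-concave [20]. Condition (12) is the variational inequality for the affine map $s\mapsto\Lambda_k^{-1}(s-s_k^\circ)$. This map is strongly monotone by Lemma 1, so the solution exists and is unique [21].

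The risk bound holds because $e_{k+1}$ is independent of $\mathcal F_k$. The cost bound holds because (12) makes the right side of (11) nonpositive. ∎

For $p=1$, (12) simply clips $s_k^\circ$ to an interval.

### B. A First-Exit Barrier for the Joint Chance Constraint

Dividing $\epsilon$ among the time steps can waste a factor $T$ in risk. To avoid this, we penalize each sample path only at its first exit.

Let $\varphi$ be the signed distance to $\mathcal S$, positive outside. The worst violation along a trajectory is $Z(u)=\max_{0\le k\le T}\varphi(Hx_k)$, so $P_e=\mathbb P[Z>0]$. Recall that [22]
$$\operatorname{CVaR}_\epsilon(Z)=\inf_t\{t+\mathbb E(Z-t)_+/\epsilon\}.$$
Since $Z\le t+(Z-t)_+$,
$$\mathbb E[Z\mathbf 1_{\mathcal A}]\le\mathbb P[\mathcal A]\operatorname{CVaR}_\epsilon(Z)\qquad\text{whenever }\mathbb P[\mathcal A]\ge\epsilon. \tag{13}$$
In particular, $\operatorname{CVaR}_\epsilon(Z)\le0$ implies $P_e\le\epsilon$. It is the standard convex restriction of the joint chance constraint.

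Let $\Pi$ be the projection onto $\mathcal S$. Put $\mathsf n(z)=(z-\Pi z)/|z-\Pi z|$ for $z\notin\mathcal S$, and $\mathsf n(z)=0$ for $z\in\mathcal S$. Let $\tau$ be the first time with $x_\tau\notin\mathcal C$, and $\tau=\infty$ if there is none. Define
$$N_k(s)=\mathbb E\big[\mathbf 1\{\tau>k\}\,\mathsf n(s+He_{k+1})\,\big|\,\mathcal F_k\big].$$
This is the gradient of the expected depth of a first exit at time $k+1$. It is an integral against the Gaussian law of $e_{0:k+1}$ given $\iota_{0:k}$, so it is available causally. For a weight $\nu\ge0$, let $u^\nu$ be the controller (9) with
$$\theta_k=-\nu N_k(s_k^\circ+\Lambda_k\theta_k). \tag{14}$$

**Lemma 2.** Equation (14) has a unique solution, and $\nu\mapsto P_e(u^\nu)$ is continuous.

*Proof.* We have $|N_k|\le1$. The map $N_k$ is monotone, since $\mathsf n$ is a subgradient of $\operatorname{dist}(\cdot,\mathcal S)$. The conditional law of $e_{0:k+1}$ has a density, and $\partial\mathcal S$ has measure zero. By dominated convergence, $N_k$ is jointly continuous in $(s,\hat x_{0:k},\iota_{0:k})$.

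Brouwer's theorem now gives a solution in $\nu\mathbb B$. By monotonicity, two solutions satisfy $(\theta-\tilde\theta)^\top\Lambda_k(\theta-\tilde\theta)\le0$, so they coincide by Lemma 1. Being unique and locally bounded, the solution is continuous in the data.

By induction, each $\hat x_k$ is continuous in $\nu$ for fixed $(\omega,\iota)$. The same dominated convergence argument shows that $\mathbb P[\tau=k+1\mid\mathcal F_k]$ is continuous in $\nu$. Take expectations and sum over $k$. ∎

**Proposition 2.** Let $u'$ be admissible and let $\kappa\le T$ be an $\mathcal F_k$-stopping time. For the controller $u^\nu$, with exit time $\tau$,
$$\rho^{-1}\,\mathbb E\sum_{k<\kappa}|d_k|^2-\mathbb EJ(u')\le2\nu\,\mathbb E\big[\varphi(Hx'_\tau)\mathbf 1\{1\le\tau\le\kappa\}\big]. \tag{15}$$

*Proof.* Take expectations in (11). All terms are integrable because $\theta$ is bounded. Both $\mathbf 1\{k<\kappa\}$ and $s_k'-s_k=Hx_{k+1}'-Hx_{k+1}$ are $\mathcal F_k$-measurable. By (14) and the tower property, the right side of (11) has expectation
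$$2\nu\,\mathbb E\big[\mathbf 1\{1\le\tau\le\kappa\}\,\mathsf n(Hx_\tau)^\top(Hx_\tau'-Hx_\tau)\big].$$
For $z\notin\mathcal S$, the set $\mathcal S$ lies in the half-space $\{z':\mathsf n(z)^\top(z'-\Pi z)\le0\}$. Therefore, for every $z'$,
$$\varphi(z')\ge\mathsf n(z)^\top(z'-\Pi z)\ge\mathsf n(z)^\top(z'-z).$$
This gives (15). ∎

To compare with controllers that satisfy only a chance constraint, we show that near misses are not much more likely than exits. We use the concentration inequality [23]
$$\mathbb P[|g|>\sqrt p+t]\le e^{-t^2/2},\qquad g\sim\mathcal N(0,I_p),\quad t\ge0. \tag{16}$$

**Lemma 3.** Let $z$ be Gaussian in $\mathbb R^p$, with any mean and with covariance at least $\sigma_w^2I\succ0$. Let $0<\eta\le1/7$, $\ell=\sqrt p+\sqrt{2\ln(1/\eta)}$ and $\Delta=\sigma_w/(4\sqrt p\,\ell)$. Then
$$\mathbb P[\varphi(z)>-\Delta]\le7\,\mathbb P[\varphi(z)>0]+\eta .$$

*Proof.* Split off an independent $\mathcal N(0,\sigma_w^2I)$ component and condition on the rest. After translating and scaling, we may assume $z=g$ and $\sigma_w=1$.

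Put $q=\mathbb P[g\notin\mathcal S]$ and $a=-\varphi(0)$. There is nothing to prove if $q\ge1/7$, so assume $q<1/7$. A supporting half-space gives $q\ge\mathbb P[g_1>a]$. Hence $a>1$, and
$$q\ge(2\pi)^{-1/2}e^{-(a+1)^2/2}\ge e^{-3a^2}.$$
Let $\ell'=\sqrt p+\sqrt{2\ln(1/\max\{q,\eta\})}$. Then $2\le\ell'\le\min\{\ell,4\sqrt p\,a\}$, so $t=\Delta/a$ satisfies $t\le1/\ell'^2\le1/4$.

Since $a\mathbb B\subset\mathcal S$, convexity gives $(1-t)\mathcal S+\Delta\mathbb B\subset\mathcal S$. Thus $\varphi(g)>-\Delta$ implies $g/(1-t)\notin\mathcal S$. On the region where $|g|\le\ell'$, the density of $g/(1-t)$ exceeds the standard Gaussian density by a factor of at most
$$\exp\big(\ell'^2((1-t)^{-2}-1)/2\big)\le e^{14/9}<5.$$
With (16), we get $\mathbb P[\varphi(g)>-\Delta]\le5q+\max\{q,\eta\}$. ∎

We can now state the main result. Let $\sigma_w^2=\min_k\lambda_{\min}(HQ_kH^\top)$ and $\sigma_e^2=\max_{1\le k\le T}\|HP_kH^\top\|$. Note that $\sigma_e\ge\sigma_w$, because $P_{k+1}\succeq Q_k$.

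**Theorem 1.** Suppose Assumptions 1 and 2 hold. Let $\rho>\rho^*$ and $\epsilon\in(0,1)$, and let $\epsilon'\in(0,1)$ satisfy
$$L\epsilon'\le\epsilon,\qquad L=11\sqrt p\,\frac{\sigma_e}{\sigma_w}\,\ell^2,\qquad \ell=\sqrt p+\sqrt{2\ln(T/\epsilon')}.$$
Assume strict feasibility: some admissible controller has $\operatorname{CVaR}_\epsilon(Z)<0$ or $P_e\le\epsilon'$. Then there is $\nu\ge0$ for which the causal controller $u^\nu$ has the following properties.

(a) $P_e(u^\nu)\le\epsilon$, with equality unless $u^\nu$ is the nominal controller.

(b) For every admissible $u'$ with $\operatorname{CVaR}_\epsilon(Z(u'))\le0$,
$$\mathbb EJ(u^\nu)\le\rho\,\mathbb EJ(u').$$

(c) For every admissible $u'$ with $P_e(u')\le\epsilon'$, there is an event $\mathcal G$ of probability at least $1-2\epsilon'$ such that
$$\mathbb E[J(u^\nu)\mathbf 1_{\mathcal G}]\le\rho\,\mathbb EJ(u').$$

*Proof.* In the first two steps, $\nu$ is any weight with $P_e(u^\nu)\ge\epsilon$. Write $Z'=Z(u')$.

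*Step 1: CVaR competitors.* Take $\kappa=T$ in (15). We have $\varphi(Hx_\tau')\le Z'$. On $\{\tau=0\}$ we have $Z'>0$, because $x_0'=x_0$. Applying (13) to $\mathcal A=\{\tau\le T\}$ yields
$$\rho^{-1}\mathbb EJ(u^\nu)-\mathbb EJ(u')\le2\nu P_e(u^\nu)\operatorname{CVaR}_\epsilon(Z'). \tag{17}$$

*Step 2: chance-constrained competitors.* Suppose $P_e(u')\le\epsilon'$. Since $L\ge11$, we have $\epsilon'<1/11$ and $\ell\ge2$.

Let $\kappa$ be the first $k<T$ with $s_k'\notin\mathcal S$, and let $\kappa=T$ if there is none. On $\{\kappa=k\}$ with $k<T$, separation and the symmetry of $e_{k+1}$ give $\mathbb P[x_{k+1}'\notin\mathcal C\mid\mathcal F_k]\ge1/2$. Hence $\mathcal G=\{\kappa=T\}$ has probability at least $1-2\epsilon'$.

Let $\Delta=\sigma_w/(4\sqrt p\,\ell)$, and let $\tau'$ be the first $j\ge1$ with $\varphi(Hx_j')>-\Delta$. Apply Lemma 3 to $Hx'_{k+1}$ with $\eta=\epsilon'/T$, conditionally on $(\omega,x_0,w_{0:k-1},v_{0:k})$. This gives
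$$\mathbb P[\tau'=k+1]\le7\,\mathbb P[\tau'=k+1,\ x'_{k+1}\notin\mathcal C]+\epsilon'/T.$$
Summing, $\mathbb P[\tau'\le T]\le8\epsilon'$. Also $\mathbb P[\tau=0]\le\epsilon'$. So the event $\{1\le\tau\le\kappa,\ \tau'>T\}$ has probability at least $\epsilon-11\epsilon'$, and on it $\varphi(Hx_\tau')\le-\Delta$.

For $1\le j\le\kappa$ we have $s_{j-1}'\in\mathcal S$. Therefore $\varphi(Hx_j')\le\bar e\,\mathbf 1\{Z'>0\}$, where $\bar e=\max_{1\le j\le T}|He_j|$. By (16), $\mathbb P[\bar e>\sigma_e(\ell+t)]\le\epsilon'e^{-t^2/2}$, and so
$$\mathbb E[\bar e\,\mathbf 1\{Z'>0\}]\le\sigma_e\epsilon'\big(\ell+\sqrt{\pi/2}\big)\le2\sigma_e\ell\epsilon'.$$
The expectation on the right of (15) is thus at most
$$2\sigma_e\ell\epsilon'-\Delta(\epsilon-11\epsilon')=-\Delta\big(\epsilon-(11+\tfrac8{11}L)\epsilon'\big)\le-\Delta\epsilon',$$
where we used $\epsilon\ge L\epsilon'$ and $L\ge44$. Consequently,
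$$\rho^{-1}\mathbb E[J(u^\nu)\mathbf 1_{\mathcal G}]-\mathbb EJ(u')\le-2\nu\Delta\epsilon'. \tag{18}$$

*Step 3: choice of $\nu$.* If $P_e(u^0)\le\epsilon$, take $\nu=0$. Then $d=0$ and all claims hold.

Otherwise, insert the strictly feasible controller into (17) or (18). The left side is bounded below, while the right side is at most a negative constant times $\nu$. Hence $P_e(u^\nu)<\epsilon$ for all large $\nu$. By Lemma 2, some $\nu$ has $P_e(u^\nu)=\epsilon$. For this $\nu$, (17) gives (b) and (18) gives (c). ∎

**Remark 1.** The weight $\nu$ depends on the law of $r$ and can be located offline by bisection. The integrals $N_k$ generally require numerical evaluation, whose error we do not analyze. Part (b) uses the same level $\epsilon$ on both sides. In part (c), the loss $L$ is logarithmic in $T/\epsilon'$ for fixed $p$ and $\sigma_e/\sigma_w$. The event $\mathcal G$ removes the paths on which the competitor lets its own estimate leave the safe set.

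### C. Optimality of the Ratio

**Theorem 2.** Suppose Assumptions 1 and 2 hold, $\mathcal S$ is bounded, and $H\hat x_0\in\operatorname{int}\mathcal S$. Let $0<\epsilon<1/2$ and $\rho_0<(1-2\epsilon)\rho^*$. Scale all covariances by a common factor tending to zero.

There are an offset sequence $r$, uniform on two deterministic sequences, and an admissible $u'$ with $P_e(u')\to0$, such that the following holds for all small enough factors: $\operatorname{CVaR}_\epsilon(Z(u'))<0$, and every causal $u$ with $P_e(u)\le\epsilon$ has
$$\mathbb EJ(u)>\rho_0\,\mathbb EJ(u').$$

*Proof.* Let $j$ attain the maximum in (7), and split $d=(d_<,d_\ge)$ at time $j$. By (2),
$$(H\delta_{k+1})_{k\ge j}=G_1d_<+G_2d_\ge,$$
where $G_2$ has full row rank. By (6), $\|\Gamma_jd_<\|^2_{X_j}$ is the least $|d_\ge|^2$ that makes this vector zero. Hence $\Gamma_j^\top X_j\Gamma_j=G_1^\top(G_2G_2^\top)^{-1}G_1$, and
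$$\rho^*-1=\|(G_2G_2^\top)^{-1/2}G_1\|^2.$$
So there is $\psi=(\psi_k)_{k\ge j}$ such that $a=G_1^\top\psi$ and $b=G_2^\top\psi$ satisfy $|a|^2=\rho^*-1$ and $|b|=1$.

Let the seed $\omega$ be a uniform sign, and put $d'=\omega t(a,b)$ with $t>0$. Then $J(u')=t^2\rho^*$. Fix $z^0\in\operatorname{int}\mathcal S$ and $\eta\in(0,1)$, and let $z_k^\omega$ minimize $\omega\psi_k^\top z$ over $\mathcal S$. Since each $HB_k$ is onto, we can choose $r$ so that, without noise:

- for $k<j$, the offset $r_k$ does not depend on $\omega$, and the nominal output $Hx_{k+1}$ equals $z^0$;
- for $k\ge j$, the output under the correction $d'$ equals $(1-\eta)z_k^\omega+\eta z^0$.

Fix $t$ so small that $d'$ also keeps the first $j$ outputs in $\operatorname{int}\mathcal S$. This choice does not depend on $\eta$. Noise adds to the outputs a Gaussian vector that does not depend on $d$ and vanishes with the scale factor. The claims about the risk of $u'$ follow.

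Now let $u$ be causal with $P_e(u)\le\epsilon$, and run it for both signs on the same noise. Both runs use the same $d_<$. With probability at least $1-2\epsilon-o(1)$, both runs are safe and the added Gaussian vector has norm at most $\eta$. On this event, the definition of $z_k^\omega$ gives, for both signs,
$$\omega(a^\top d_<+b^\top d_\ge)\ge t\rho^*-C\eta=:c_\eta,$$
where $C$ depends only on $\psi$, $T$ and $\mathcal S$. Take $\eta$ so small that $c_\eta>0$. Then $|d_\ge|\ge(c_\eta-\omega a^\top d_<)_+$, and by convexity the average of $|d_\ge|^2$ over the two signs is at least $c_\eta^2$.

Thus $\mathbb EJ(u)\ge(1-2\epsilon-o(1))c_\eta^2$. Since $c_\eta^2/(t^2\rho^*)\to\rho^*$ as $\eta\to0$, a small enough $\eta$ proves the claim. ∎

### D. Arbitrary Input Matrices

We now drop Assumption 2 and return to conditions (3) and (4). The first result uses exponential moments, in the spirit of [5], [6], and does not need concavity.

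For $\beta\ge1$ and $c\le(1-\alpha)M$, define
$$\begin{aligned}\mu_k&=\alpha^k(M-h(\hat x_0))+\sum_{j<k}\alpha^{k-1-j}\Big((1-\alpha)M-c+\tfrac{\lambda\beta^2}2\operatorname{tr}\Sigma_j\Big)+\tfrac{\lambda\beta^2}2\operatorname{tr}P_k,\\ \varsigma_k&=\lambda\beta^2\Big(\|P_k\|+\sum_{j<k}\alpha^{k-1-j}\|\Sigma_j\|\Big),\\ E_\beta&=\sum_{k=0}^T\exp\Big(-\frac{(\sqrt M-\sqrt{\mu_k})_+^2}{\varsigma_k}\Big).\end{aligned}$$

**Proposition 3.** Suppose Assumption 1 and (3) hold. Let $b_0=\hat x_0$ and $b_{k+1}=z_k+\beta K_k\iota_k$, where $z_k$ is $\mathcal F_{k-1}$-measurable and $h(z_k)\ge\alpha h(b_k)+c$. Then
$$\mathbb P[b_k+\beta e_k\notin\mathcal C\text{ for some }k\le T]\le E_\beta .$$
In particular, the controller of [1] satisfies $P_e\le E_1$.

*Proof.* Put $V=M-h\ge0$. By (3),
$$V(z+g)\le V(z)+\nabla V(z)^\top g+\tfrac\lambda2|g|^2 .$$
Choosing $g=-\nabla V(z)/\lambda$ gives $|\nabla V|^2\le2\lambda V$. For later use, this implies
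$$\sqrt{V(z+g)}\le\sqrt{V(z)}+\sqrt{\lambda/2}\,|g|. \tag{19}$$
Let $g\sim\mathcal N(0,\Sigma)$, let $t\ge0$ satisfy $t\lambda\|\Sigma\|<1$, and put $t'=t/(1-t\lambda\|\Sigma\|)$. Gaussian integration and $-\ln(1-a)\le a/(1-a)$ give
$$\begin{aligned}\ln\mathbb Ee^{tV(z+g)}&\le tV(z)+\tfrac12tt'\|\Sigma\||\nabla V(z)|^2+\tfrac\lambda2t'\operatorname{tr}\Sigma\\&\le t'\big(V(z)+\tfrac\lambda2\operatorname{tr}\Sigma\big).\end{aligned} \tag{20}$$

Say that a random variable $U$ has type $(\mu,\varsigma)$ if $\ln\mathbb Ee^{tU}\le t\mu/(1-t\varsigma)$ whenever $t\ge0$ and $t\varsigma<1$. Two rules apply.

- If $U$ has type $(\mu,\varsigma)$ and $a\ge0$, then any variable bounded above by $\alpha U+a$ has type $(\alpha\mu+a,\alpha\varsigma)$.
- If $V(z)$ has type $(\mu,\varsigma)$ and $g$ is independent of $z$, then $V(z+g)$ has type $(\mu+\frac\lambda2\operatorname{tr}\Sigma,\ \varsigma+\lambda\|\Sigma\|)$, by (20).

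We have $V(z_k)\le\alpha V(b_k)+(1-\alpha)M-c$. By induction, $V(b_k+\beta e_k)$ has type $(\mu_k,\varsigma_k)$. If $\mu_k<M$, Chernoff's bound with $t\varsigma_k=1-\sqrt{\mu_k/M}$ bounds $\mathbb P[V(b_k+\beta e_k)>M]$ by the $k$th term of $E_\beta$. Otherwise that term equals one. Sum over $k$.

For the last claim, take $\beta=1$ and $z_k=A_k\hat x_k+B_ku_k$. ∎

**Remark 2.** If $h(\hat x_0)>0$ and $c>0$, then $E_1$ decays exponentially in the inverse noise variance. In contrast, as the noise, $\sigma$ and $h_\gamma$ vanish, (5) tends to $1-\frac{h(\hat x_0)}M(\alpha+\frac cM)^T$. This limit is positive unless $h(\hat x_0)=M$ and $c=(1-\alpha)M$. For large noise, (5) can be the smaller bound.

To control the intervention as well, we need a way to return to the nominal trajectory. Call a sequence $\xi$ a *motion* if $\xi_{k+1}-A_k\xi_k\in\operatorname{im}B_k$ for all $k$.

**Lemma 4.** Let $\mathcal C$ be compact and convex with diameter $D$, and let $\varrho>0$. Suppose maps $f_k$ satisfy $f_k(x)-A_kx\in\operatorname{im}B_k$ and $f_k(x)+\varrho\mathbb B\subset\mathcal C$ for all $x\in\mathcal C$.

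For every motion $\bar\xi$ with $\bar\xi_0\in\mathcal C$, there is a motion $\xi$ in $\mathcal C$ such that $\xi_0=\bar\xi_0$, each $\xi_k$ depends only on $\bar\xi_{0:k}$, and
$$\sum_k|\xi_k-\bar\xi_k|^2\le5(D/\varrho)^3\sum_k\operatorname{dist}(\bar\xi_k,\mathcal C)^2 .$$

*Proof.* Put $a_k=\operatorname{dist}(\bar\xi_k,\mathcal C)$. Starting from $t_0=0$, we maintain $t_k\in[0,1]$ with
$$\xi_k\in\mathcal C\cap\big((1-t_k)\bar\xi_k+t_k\mathcal C\big).$$
Write $a=a_{k+1}$ and $t_k'=\max\{t_k,\ a/(a+\varrho)\}$. By convexity, $\xi_k=(1-t_k')\bar\xi_k+t_k'x$ for some $x\in\mathcal C$, where we take $x=\xi_k$ if $t_k'=0$. With $z=f_k(x)$, set
$$\xi_{k+1}=(1-t_k')\bar\xi_{k+1}+t_k'z,\qquad t_{k+1}=t_k'\frac{D+a}{D+a+\varrho}.$$
This continues the motion. It lies in $\mathcal C$ because $(1-t_k')a\le t_k'\varrho$. Moreover,
$$\xi_{k+1}=(1-t_{k+1})\bar\xi_{k+1}+t_{k+1}\Big(z+\varrho\,\frac{z-\bar\xi_{k+1}}{D+a}\Big),$$
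and the point in parentheses lies in $z+\varrho\mathbb B\subset\mathcal C$. So the invariant is preserved.

Note that $D\ge2\varrho$. Considering the cases $a\le D$ and $a>D$ gives
$$t_{k+1}\le\max\Big\{\frac{2D}{2D+\varrho}\,t_k,\ \frac{a_{k+1}}\varrho\Big\}.$$
Hence $\sum t_k^2\le(1+2D/\varrho)\varrho^{-2}\sum a_k^2$, and so $\sum t_k'^2\le3D\varrho^{-3}\sum a_k^2$. Finally, $|\xi_{k+1}-\bar\xi_{k+1}|\le t_k'D+a_{k+1}$. The claim follows from Minkowski's inequality and $(\sqrt3+2^{-3/2})^2<5$. ∎

Let $\gamma_1$ be the $\ell_2$ gain from $d$ to $\delta$ in (2). Let $\gamma_2=\max_k\|B_k^+\|+\max_k\|B_k^+\bar A_k\|$, where $B_k^+$ is the pseudoinverse.

**Theorem 3.** Suppose Assumption 1 and (3) hold, $h$ is concave, $\mathcal C$ has finite diameter $D$, and $\hat x_0\in\mathcal C$. Suppose Borel feedback laws satisfy (4) at every point, with $0<c\le(1-\alpha)M$. For $\Delta>0$, put
$$\beta=1+D/\Delta,\qquad \varrho=\sqrt{2/\lambda}\,\big(\sqrt M-\sqrt{M-c}\big).$$
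There is a causal controller, not depending on the law of $r$, for which both of the following hold on an event of probability at least $1-E_\beta$.

(a) $x_k\in\mathcal C$ for all $k\le T$.

(b) For every input sequence $u'$, even one chosen in hindsight, with $x_k'+\Delta\mathbb B\subset\mathcal C$ for $1\le k\le T$,
$$J(u)\le5(D/\varrho)^3\gamma_1^2\gamma_2^2\,J(u').$$

*Proof.* Let $f_k$ be the noise-free closed-loop maps of the given feedback laws. For $x\in\mathcal C$ we have $h(f_k(x))\ge c$, so (19) gives $f_k(x)+\varrho\mathbb B\subset\mathcal C$.

Let $b_0=\hat x_0$ and $b_{k+1}=f_k(b_k)+\beta K_k\iota_k$. Put $\vartheta=1-1/\beta$ and $\bar\xi_k=(\bar x_k-b_k/\beta)/\vartheta$. The innovations cancel, so $\bar\xi$ is a motion starting at $\hat x_0$. Let $\xi$ be the motion given by Lemma 4.

At time $k$, the controller applies the correction of least norm that achieves
$$\hat x_{k+1}=b_{k+1}/\beta+\vartheta\xi_{k+1}.$$
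This target is known at time $k$, and it is reachable because $\xi$ is a motion. Then $\delta_k=\vartheta(\xi_k-\bar\xi_k)$ and $d_k=B_k^+(\delta_{k+1}-\bar A_k\delta_k)$, so $J(u)\le\gamma_2^2\sum|\delta_k|^2$.

By Proposition 3, with probability at least $1-E_\beta$ all the points $\tilde b_k=b_k+\beta e_k$ lie in $\mathcal C$. On this event, $x_k=\tilde b_k/\beta+\vartheta\xi_k\in\mathcal C$, which is (a). For $u'$ as in (b) and $k\ge1$,
$$\bar\xi_k+\delta_k'/\vartheta=x_k'+(\Delta/D)(x_k'-\tilde b_k)\in\mathcal C .$$
Hence $\vartheta\operatorname{dist}(\bar\xi_k,\mathcal C)\le|\delta_k'|$. Lemma 4 and $\sum|\delta_k'|^2\le\gamma_1^2J(u')$ now give (b). ∎

**Remark 3.** The factor in (b) does not depend on the noise, on $r$, or on $\Delta$. It is bounded in $T$ if the nominal loop is uniformly exponentially stable and $B_k$ and $B_k^+$ are uniformly bounded. We do not claim that it is sharp.

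## IV. Examples

Both examples are direct calculations; no simulation is used.

### A. The Half-Space Benchmark

The first benchmark of [1] has
$$A=\begin{bmatrix}1&0.05\\0&1\end{bmatrix},\quad B=\begin{bmatrix}0.0125\\0.05\end{bmatrix},\quad F=\begin{bmatrix}-15&-5\end{bmatrix},\quad H=\begin{bmatrix}0.4&0.4\end{bmatrix}.$$
The constraint in (6) forces $d=-f^\top z$ with $f=(1,\ 11.8)^\top$. The resulting dynamics have eigenvalues $0$ and $0.96$. Summing the two Gramian series gives $W_k\preceq W$ and $X_k\preceq X$, where
$$W=\frac1{75900}\begin{bmatrix}31&67.5\\67.5&300\end{bmatrix},\qquad X=ff^\top+\Big(\frac{216}{35}\Big)^2\begin{bmatrix}25&-5\\-5&1\end{bmatrix}.$$
Here $\lambda_{\max}(WX)\approx0.577$. So one can take $\rho=1.58$ in Theorem 1 and Corollary 1, for every horizon.

### B. Comparison with the Stepwise Filter

Take $B=I$, $\hat u=0$, $h(x)=1-x_{(1)}^2$, $x_0=(1,5)^\top$ and
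$$A=\begin{bmatrix}-2&1\\-4&2\end{bmatrix},\qquad A^2=0 .$$
We omit the noise, which plays no role in Proposition 1.

For $c=0$ and any $\alpha$, the stepwise filter (4) produces $x_k=(1,\ 4+2^k)^\top$ and $|d_k|=1+2^k$. Its intervention exceeds $(4^T-1)/3$. In contrast, the single correction $d_0'=(-2,-4)^\top$ is safe and costs $20$.

With $a=(-2,1)^\top$, recursion (6) gives $X_k=\chi_kaa^\top$, where
$$\chi_k=1+\frac{4\chi_{k+1}}{1+\chi_{k+1}}\le2+\sqrt5 .$$
Also $a^\top W_ka\le5$, so $\rho^*\le11+5\sqrt5<22.5$. The filter (12) with $\mathcal K_k=[-1,1]$ and $\rho=22.5$ therefore has $J\le450$ for every $T$.

## V. Conclusion

We have supplemented the output-feedback safety theorem of [1] with bounds on the total intervention. For convex constraints of relative degree one and under strict feasibility, a first-exit barrier meets the joint chance constraint. Its expected cost is within any factor above $\rho^*$ of the CVaR-constrained optimum. For bounded constraint sets and small noise, this factor is optimal up to $1-2\epsilon$. For arbitrary input matrices, we obtained a Gaussian tail bound, together with a cost guarantee for concave barriers with bounded safe sets. It remains open whether the logarithmic loss in Theorem 1(c) is necessary, and what the best ratio is without Assumption 2.
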